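# Optimistic Simulated Annealing: The Price of Message Drops in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed simulated annealing (SA), a wireless link changes its power after its neighbors report how the change affects them. When reports are dropped, the known algorithms can slow down by a factor exponential in the number $d$ of neighbors, and retransmission still costs a factor $\log d$. We show that the cost is governed by a different parameter. Suppose that raising one link's power never helps another link, that the update schedule is known and has boundedly many simultaneous updates per neighborhood, and that each packet is dropped with probability at most a fixed $p<1$ given the past. We give a distributed algorithm that reproduces the loss-free SA trajectory exactly, with slowdown $O(\log R/\log\log R)$. Here $R\le\min\{d,1+\beta G\}$, where $\beta$ bounds the inverse temperature and $G$ bounds the effect of a link's power on its own objective. For integer objectives, also $R\le 1+G$. With bounded integer weights and rates, the slowdown is therefore a constant independent of the degree, the network size and the temperature. For objectives accessible only by measurement, we prove a matching worst-case lower bound against all algorithms, even those that only have to find an optimum.

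## I. Introduction

Many resource allocation problems in wireless networks ask for the power levels that maximize a weighted sum of rates. Simulated annealing [2], [3] is a natural distributed method for them, and it underlies the throughput-optimal CSMA algorithms [4], [5]. A link tries a new power level, its neighbors report the changes in their objectives, and the link accepts or rejects according to the sum.

Kwak and Shroff [1] asked how fast this method can run when reports are dropped. Their lazy algorithm (LSA) moves only when all reports arrive, which is exponentially unlikely in the number $d$ of neighbors. Their rapid algorithm (RSA) replaces each missing report by a worst-case bound. They proved that RSA still reaches the optimum under slow cooling, and conjectured that its asymptotic variance is never worse than that of LSA. The true cost of message drops remained open.

In this paper we determine that cost. Our starting point is that interference is one-sided: a change of power moves the objectives of all neighbors in the same direction. A link that treats missing reports as zero is then usually right long before it can be sure. We let the link act at once and repair its rare mistakes later. The repair is the difficult part, since other links have meanwhile used the wrong power level in physical measurements, and the repair messages can be dropped too.

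Our contributions are the following.

1. We show that rules with irrevocable decisions cannot avoid a dependence on $d$, and we disprove the conjecture of [1] by an exponential factor (Proposition 1).
2. We propose *optimistic SA* (OSA), which reproduces loss-free SA exactly under one-sided interference and a known schedule. For a fixed drop bound and bounded local concurrency, its slowdown is $O(\log R/\log\log R)$, with $R$ as in the abstract (Theorem 1). Control messages may be dropped as well, and drops may be correlated and state dependent.
3. We prove that no algorithm has a smaller order of slowdown in the worst case, when objectives are learned only by measurement (Theorem 2).

Section II reviews related work and Section III sets up the problem. Section IV describes the communication model and the obstacle. Sections V and VI give the algorithm and the lower bound. Section VII discusses limitations and Section VIII concludes. Proofs are in the Appendix.

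## II. Related Work

The closest work is [1], whose objective and measurement model we follow. Borst et al. [6] apply Gibbs sampling to general rate functions. Muralidharan et al. [7] give conditions on link reliability under which log-linear learning keeps its stochastically stable states. Neither work bounds the slowdown caused by drops independently of the degree.

Generic methods for computing over noisy channels depend on the degree. Rajagopalan and Schulman [8] simulate any protocol with slowdown $O(\log(d+1))$. Braverman et al. [9] show that $\Theta(\log d/\log\log d)$ is the right order on a star, and Efremenko et al. [10] prove a logarithmic lower bound for noisy beeping. These results concern bit flips and one-bit messages, while we consider erased packets. Our bounds have the form of those in [9], with $R$ in place of $d$.

Feng et al. [11] simulate Metropolis chains exactly over reliable asynchronous channels, by resolving an update once its outcome is certain. Liu and Yin [12] repeatedly correct a tentative trajectory. Both assume reliable delivery and a Lipschitz or Dobrushin-type condition. We need neither assumption.

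We use several known ideas. Rollback with cancellation messages is from Jefferson's Time Warp [13]. Testing all outcomes of the next few steps is speculative annealing [14], or prefetching [15]. Angelino et al. [16] predict Metropolis decisions from partial sums. Sums over dependency paths appear in [8], [11]. The lower bound hides a random path, following Aldous [18] and Aaronson [19]; related limits on multiproposal samplers appear in [17]. The new elements are a degree-free bound on the error of a partial Metropolis test, a rollback scheme that preserves this bound when all messages are lossy, and the matching converse.

## III. Preliminaries

### A. System model and objective

**Network model.** There are $n$ links, each treated as one node. Link $i$ selects a power level $x_i\in\{0,\dots,M-1\}$, where $M\ge2$ and a larger index means more power. Link $j$ has an objective $f_j(\mathbf x)$, and the goal is to maximize $f=\sum_j f_j$.

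The neighbor set $N_i$ contains every link $j\ne i$ whose objective depends on $x_i$. Put $\bar N_i=N_i\cup\{i\}$ and $d=\max_i|N_i|\ge1$. Links $i$ and $k$ *conflict* if $\bar N_i\cap\bar N_k\neq\emptyset$. Let $C_i$ be the set of links that conflict with $i$, including $i$ itself.

**Assumption 1.** For $i\ne j$, the function $f_j$ is nonincreasing in $x_i$. Changing $x_i$ alone changes $f_i$ by at most $G$ in absolute value.

The max-weight objective $f_j=w_jc_j$ satisfies this whenever $w_j\ge0$ and the rate $c_j\in[0,c^{\max}]$ is nondecreasing in the SINR. One can take $G=c^{\max}\max_jw_j$. We use no other structure, and no link needs to know any $f_j$ as a function.

### B. Simulated annealing

A *schedule* is a sequence $I_1,I_2,\dots$ of sets of pairwise non-conflicting links. It is known to the links, for instance through a common seed. Its *local concurrency* is
$$\chi=\max_{i,s}|C_i\cap I_s|\ge1 .$$
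In [1], each $I_s$ is one uniformly chosen link, so $\chi=1$. If links are points in the plane and $N_i$ consists of the links within a fixed distance of $i$, disc packing gives $\chi\le25$ for every schedule and every density.

Basic SA (BSA) is the following loss-free chain $X(s)$, with inverse temperatures $\beta_s\in(0,\infty)$. For each $i\in I_s$, draw independently a shift $\rho_{i,s}$ uniform on $\{1,\dots,M-1\}$ and a unit exponential variable $E_{i,s}$. Let $\Delta_j$ be the change in $f_j$ when $\rho_{i,s}$ is added, modulo $M$, to coordinate $i$ of $X(s-1)$. For $S\subseteq N_i$, define
$$A_{i,s}(S)=\mathbf 1\Big\{\Delta_i+\sum_{j\in S}\Delta_j\ge -E_{i,s}/\beta_s\Big\}.\tag{1}$$
BSA applies the shift if $A_{i,s}:=A_{i,s}(N_i)$ equals $1$. This is the Metropolis rule.

**Definition 1.** Let $\bar\beta=\sup_s\beta_s$. The *resolution* is
$$R=\begin{cases}\min\{d,\ 1+G\min(1,\bar\beta)\}&\text{if all }f_j\text{ are integer valued},\\ \min\{d,\ 1+G\bar\beta\}&\text{otherwise.}\end{cases}$$

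## IV. The Implementation and the Obstacle

### A. Implementation structure

In one time slot the links can test one configuration: each transmits at a level of its choice and measures its own objective. Packets can also be sent in both directions between each $i$ and each $j\in N_i$. We do not cap the packet length; Proposition 2 bounds the traffic of our algorithm.

**Assumption 2.** Each packet is dropped with probability at most $p\in(0,1)$, conditionally on the schedule, all draws $(\rho,E)$, and all earlier slots.

Drops within a slot may be arbitrarily correlated. We regard drop events as defined whether or not a packet is sent.

Two conflicting links are joined by a route of at most two hops. An *exchange* from $i$ to $k$ sends a message along this route and a reply back, in four stages of $r$ slots each. Every hop is repeated throughout its stage. The exchange *works* if every hop gets through at least once, so it fails with conditional probability at most
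$$\epsilon=4p^r .$$
All exchanges run in parallel, and relays keep nothing afterwards.

### B. The obstacle to irrevocable decisions

Let $\sigma(\mathbf P,\varphi)=\lim_t t^{-1}\mathrm{Var}\sum_{s\le t}\varphi(X(s))$ be the asymptotic variance of a chain with transition matrix $\mathbf P$. Conjecture 1 of [1] includes the claim $\sigma(\mathbf P^{R},\varphi)\le\sigma(\mathbf P^{L},\varphi)$, where the superscripts denote RSA and LSA.

**Proposition 1.** *Let packets be dropped independently with probability $p$.*

*(a) A link would gain $1$ by switching on. Its $d$ neighbors each send their differential $k$ times, and the link then decides. Suppose it accepts with probability $a$ when all these differentials are $0$, and with probability at most $b$ when one is $-2$ and the rest are $0$. Then*
$$a\le(1-p^k)^d+db.$$

*(b) For every $d$, there are an instance with valid RSA bounds and a function $\varphi$ such that $\sigma(\mathbf P^R,\varphi)/\sigma(\mathbf P^L,\varphi)\to(1-p)^{-d}$ as $\beta\to\infty$.*

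In (a), BSA has $a=1$ and $b=e^{-\beta}$. If $b\to0$ under cooling, a one-slot rule accepts the improving move with limiting probability at most $(1-p)^d$. Keeping $a$ bounded away from zero requires $k\ge\log_{1/p}d-O(1)$. This happens already for $G=1$ and integer objectives, so a degree-free algorithm must be able to revise its decisions.

## V. Removing the Dependence on the Degree

### A. Proposed solution: optimistic SA

Consider a link with a thousand neighbors and integer objectives, which would gain $3$ by raising its power. At low temperature it should accept if its neighbors lose at most $3$ in total. Suppose it counts missing reports as zero. If the move is good, its verdict is right from the start. If the move is bad, some set of at most four neighbors proves this, and the verdict is right once these four are heard. The other neighbors matter only for being sure.

The next lemma extends this to real objectives and all temperatures.

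**Lemma 1.** *Under Assumption 1, if $A_{i,s}(S)=A_{i,s}$, the same holds for every superset of $S$. Moreover, there is a variable $\kappa_{i,s}\ge0$, determined by the draws of steps up to $s$, with the following properties.*

*(a) If, given all draws, a random set $S$ misses each neighbor with probability at most $\delta$, then $A_{i,s}(S)\ne A_{i,s}$ with conditional probability at most $\kappa_{i,s}\delta$.*

*(b) $\mathbb E[\sqrt{\kappa_{i,s}}\mid\text{draws of steps before }s]\le3\sqrt R$.*

OSA has a look-ahead depth $h\ge1$. It runs in *frames*, each consisting of $4r$ messaging slots, a decision phase, and $2^h$ training slots.

**Operations.** Put $H=2h-1$. Each update $(i,s)$, with $i\in I_s$, is split into two operations of link $i$. Its *opening* has round $2s-1$ and starts the test of the shift. Its *closing* has round $2s-1+H$ and gives it a *verdict* in $\{0,1\}$. Rounds only order the operations, and we write $\tau(u)$ for the round of $u$. Distinct conflicting links never have operations in the same round.

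Let $u$ be an operation of link $i$. For each $k\in C_i$, the first operation of $k$ in a later round is a *child* of $u$, and $u$ is its *parent*. The difference of their rounds is the *gap*. An operation has at most $\chi$ parents and at most $\chi$ children with any given gap.

**Training.** There is one training slot for each pattern $\omega\in\{0,1\}^{\mathbb Z_h}$. In that slot, link $i$ uses the level
$$X_i(0)+\sum_{s:\,i\in I_s}a_s\,\rho_{i,s}\pmod M.\tag{2}$$
Here $a_s$ is the current verdict if the closing of $(i,s)$ is executed, $a_s=\omega_{s\bmod h}$ if only its opening is executed, and $a_s=0$ otherwise. The $2^h$ values measured by a link form its *table* for the frame.

**Verdicts.** The closing of $(i,s)$ uses the tables of the frame in which its opening was last executed. For $j\in\bar N_i$, form a pattern as follows. For each step $s'$ with $s-h<s'<s$, at most one $k\in I_{s'}$ has $j\in\bar N_k$. Set bit $s'\bmod h$ to the verdict of $(k,s')$, or to $0$ if there is no such $k$.

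Take as $\Delta_j$ the entry of $j$'s table with bit $s\bmod h$ equal to $1$, minus the entry with that bit equal to $0$. The verdict is (1), with $S$ the set of neighbors whose tables have arrived.

**Versions and permits.** Every executed operation has one live *version*. A version is born when the operation is executed or its verdict changes. It dies when the operation is undone or its verdict changes again.

A *permit* names a version, carries its verdict if it has one, and allows a child to be executed. Permits also supply the verdicts of $(k,s')$ needed above, because the closing of $(k,s')$ is a parent of the closing of $(i,s)$ or of an earlier operation of $i$.

**Algorithm 1: Optimistic SA (at link $i$, in frame $t$)**

*Messaging phase.* Lines 1–3 refer to the state at the start of the frame.

1. For each executed opening, request the tables still missing from $N_i$.
2. For each live version, born in frame $b$, send a permit to each child with gap at most $t-b$, unless it has been acknowledged.
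3. For each permit sent by a version that is now dead, send a revocation, unless it has been acknowledged.
4. Store incoming permits and discard revoked ones. If an executed operation used a discarded permit, undo it and all later operations of $i$. Then reply with acknowledgments and the requested tables.

*Decision phase.*

5. Recompute the verdicts of executed closings, in order. When one changes, replace its version and undo all later operations of $i$.
6. Let $u$ be the first operation of $i$ that is not executed. Execute it if $t\ge2\tau(u)$, it holds a permit from every parent, and all permits sent by dead versions of $u$ have acknowledged revocations.

*Train phase.*

7. Transmit according to (2) and record the table.

Between operations of the same link, permits obey the waiting time of line 2, nothing is dropped, and revocation is immediate.

The waiting time in line 2 is what keeps repairs cheap. A version that lives for $Z$ frames can release at most $\chi Z$ children. The number of acknowledgments needed to withdraw it thus depends on its lifetime and not on $d$.

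### B. Exactness and speed

Put $L=\log_{1/p}R$ and choose
$$h=\big\lceil\tfrac12\log_2(2+L)\big\rceil,\qquad r=\big\lceil\log_{1/p}\!\big(4(160\chi)^4\big)+2L/h\big\rceil.\tag{3}$$
Upper bounds on $R$ and $\chi$ may be used instead. A *period* consists of four frames, or $\Lambda=4(4r+2^h)$ slots. Let $\hat X_k(s)$ be the level that link $k$ obtains by applying its current verdicts for steps up to $s$.

**Theorem 1.** *Under Assumptions 1 and 2, for every schedule and every sequence $(\beta_s)$, OSA performs one step of BSA per period in the following sense. For every link $i$, step $s$ and integer $\ell\ge0$, with probability at least $1-20^{-\ell}$,*
$$\hat X_k(s)=X_k(s)\quad\text{for all }k\in C_i$$
*at all times from the end of period $s+h+\ell$ on. The length of a period is*
$$\Lambda=O\Big(1+\log_{1/p}(2\chi)+\frac{L}{\log(2+L)}\Big),$$
*with an absolute implied constant.*

For fixed $p$ and $\chi$, two cases are worth recording.

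- With bounded integer weights and a bounded integer rate table, $R\le1+G$ is bounded. The slowdown is constant for all $n$, all $d$ and all cooling schedules. This includes the binary capacity model with bounded integer weights.
- For real objectives, the Gibbs distribution at $\beta=\ln M/(\delta G)$ has mean objective within $n\ln M/\beta=n\delta G$ of the optimum. Here $R\le1+(\ln M)/\delta$, so the slowdown is bounded in terms of $M$ and the per-link accuracy $\delta$.

**Proposition 2.** *Under the same assumptions, in each frame a link requests at most $5$ tables in expectation from any given neighbor. The expected number of parent–child pairs for which a permit or revocation is addressed to a given link is at most $5\chi$.*

### C. Annealing optimality and asymptotic variance

For data transmission the links use a slightly delayed estimate. Let $Y(m)$ be $\hat X(s_m)$ at the end of period $m$, where $s_m=\max\{0,m-h-\lceil\log_2m\rceil\}$. As in [1], a process is *annealing optimal* if the time average of its probability of being at a maximizer tends to $1$.

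**Corollary 1.** *Under Assumptions 1 and 2, almost surely $Y(m)=X(s_m)$ for all large $m$. If BSA is annealing optimal, so is $Y$. At fixed $\beta$ with uniform picks, the asymptotic variance of $Y$ per period equals that of BSA per step, for every $\varphi$.*

## VI. Optimality of the Slowdown

An algorithm need not imitate BSA to be useful. The next theorem shows that the slowdown of Theorem 1 is necessary even for finding an optimum. It allows unlimited memory, computation and packet length.

**Theorem 2.** *Fix $p\in(0,1)$. There is $c>0$ such that, for every large integer $m$, there are a network with $M=2$ and $d=m+1$, a distribution over integer objectives satisfying Assumption 1 with $G=3m$, and an integer $s^*\ge m^{1/10}$, with the following properties.*

*(a) Run BSA with uniform picks from the all-off configuration, with $\beta_s\ge\ln m$. For each of these objectives, $X(s^*)$ is a maximizer with probability at least $0.9$.*

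*(b) In each slot, let all packets of a link be dropped together with probability $p$, independently over links and slots. Any algorithm that learns the objective only through measurements, and stops within*
$$c\,s^*\,\frac{\log m}{\log\log m}$$
*slots, outputs a maximizer with probability at most $0.1$.*

These instances have $R=m+1$ and $\chi=1$. For fixed $p$ and the schedule of [1], the worst-case price of message drops is therefore
$$\Theta(\log R/\log\log R).$$

The monotonicity in Assumption 1 is needed. Without it, the same proof gives a lower bound of order $\log d/\log\log d$ with $G=0$.

## VII. Discussion

Our results concern the order of the slowdown. The constants in (3) are large, and for small neighborhoods plain retransmission will be faster. We report no simulations.

OSA needs a common clock, the schedule, and knowledge of which links affect which within two hops. Links keep logs of past tables and verdicts, and we have not analyzed truncated logs. Measurements are noiseless, as in [1], and weights are fixed.

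The objectives in Theorem 2 satisfy Assumption 1 but do not come from a path-loss formula. An algorithm that knows such a formula and learns its parameters is not subject to that bound. We also do not claim that the dependence on $\chi$, or on $p$ as $p\to1$, is optimal.

## VIII. Conclusion

With irrevocable decisions, the cost of message drops in distributed annealing grows with the number of neighbors. Under one-sided interference, rollback replaces that number by the resolution $R$. For a fixed drop bound and bounded local concurrency, loss-free SA can be reproduced exactly with slowdown $O(\log R/\log\log R)$. For objectives known only through measurement, this order cannot be improved in the worst case.

## Appendix

### Proof of Proposition 1

(a) In the all-zero instance, all reports arrive with probability $(1-p^k)^d$. If the report of $j$ is missing, the link sees the same data as when $\Delta_j=-2$. Hence it accepts with $j$ missing with probability at most $b$. Sum over $j$.

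(b) Take $n=d+1$ mutually neighboring binary links, with $f_1=x_1$ and $f_j=0$ otherwise. Let RSA at link 1 replace a missing report by $-2$ when switching on and by $0$ when switching off. Put $q=(1-p)^d$ and $\varphi=x_1$.

Under either algorithm, $x_1$ is a two-state Markov chain. With up and down probabilities $u$ and $v$, its asymptotic variance is $uv(2-u-v)/(u+v)^3$. For LSA, $(u,v)=(q,\,qe^{-\beta})/n$. For RSA, $(u,v)=(q+O(e^{-\beta}),\,e^{-\beta})/n$. The ratio of the variances tends to $1/q$. ∎

### Proof of Lemma 1

By Assumption 1, the $\Delta_j$ with $j\in N_i$ are all nonpositive or all nonnegative. So $A_{i,s}(S)$ is monotone in $S$, which gives the first claim.

Condition on the earlier steps and on the shift, and omit the indices. Put $D_S=\sum_{j\in S}|\Delta_j|$ and $D=D_{N_i}$. If the power goes up, let $y=\Delta_i+E/\beta$. If it goes down, let $y=-\Delta_i-E/\beta$. In both cases $y$ has a density, and almost surely the verdict is wrong exactly when $D_S<y<D$.

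Set $\kappa=0$ unless $0<y<D$. Otherwise, each of the following choices satisfies (a).

1. $\kappa=d$, by a union bound.
2. $\kappa=D/(D-y)$, by Markov's inequality for $D-D_S$, whose mean is at most $\delta D$.
3. For integer objectives, $\kappa=y+1$. Some set of at most $\lfloor y\rfloor+1$ neighbors has total exceeding $y$, and a wrong verdict must miss one of them.

Consider choice 2. The density $g$ of $y$ satisfies $zg(z)\le1+\beta G$ for $z>0$. Indeed, for an upward move $zg(z)=(\beta\Delta_i+v)e^{-v}$ for some $v\ge0$ on the support. For a downward move, $z\le G$ on the support and $g\le\beta$. Thus, for $u>0$,
$$\mathbb P(\kappa>1+u)=\mathbb P\Big(\frac{uD}{1+u}<y<D\Big)\le(1+\beta G)\ln\Big(1+\frac1u\Big)\le\frac{1+\beta G}{u}.$$
It follows that
$$\mathbb E\sqrt\kappa\le1+\int_0^\infty\min\Big\{1,\frac{1+\beta G}{v^2}\Big\}dv\le3\sqrt{1+\beta G}.$$

For choice 3 with $\beta\ge1$, we have $\kappa\le G+1+E$, so $\mathbb E\sqrt\kappa\le\sqrt{G+2}$. Use choice 1 if $R=d$. Otherwise use choice 3 for integer objectives with $\beta\ge1$, and choice 2 in the remaining cases. This gives (b). ∎

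### Proof of Theorem 1

We first show that certain executions are correct. We then list the possible causes of their delay and bound an exponential moment.

Two invariants follow from the algorithm. The executed operations of a link form an initial segment of its operations. An operation holds at most one permit from each parent, because a new permit travels together with all unacknowledged revocations of older ones.

Define two notions by induction on the round. An execution is *sound* if every permit it uses names a final version. A version is *final* if it belongs to a sound execution and, for the closing of $(i,s)$, its verdict is $A_{i,s}$.

**Lemma 2.** *A sound execution is never undone, and a final version never dies. During a sound execution of the closing of $(i,s)$, the verdict is $A_{i,s}(S)$, where $S$ is the set of neighbors whose tables have arrived.*

*Proof.* We use induction on the round. Consider a sound execution of an operation $u$ of link $i$, starting in frame $t$. The versions named by its permits never die, so it is never undone.

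The preceding operation of $i$, if any, is a parent of $u$. Hence it has a final version, and recursively so do all earlier operations of $i$. Any operation of a link in $C_i$ with round less than $\tau(u)$ is a parent of $u$ or of one of these earlier operations. It therefore has a final version born before frame $t$.

Suppose $u$ is the opening of $(i,s)$, and let $k\in C_i\setminus\{i\}$. The first operation of $k$ after round $\tau(u)$ is a child of $u$. By line 6, all earlier permits from $u$ have been discarded, and the new version sends none in frame $t$. So this child is not executed in frame $t$, and neither is any later operation of $k$.

During the training of frame $t$, the links of $C_i$ have thus executed exactly their operations of rounds at most $2s-1$. Their updates at steps up to $s-h$ are closed with the correct verdicts. Their updates at steps $s-h+1,\dots,s$ are open, and these steps use distinct bits.

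Now suppose $u$ is the closing of $(i,s)$. Its opening was soundly executed, and the verdicts used to form its patterns come from final versions. For $j\in\bar N_i$, every link on which $f_j$ depends lies in $C_i$. By (2), the two selected entries of $j$'s table are the values of $f_j$ at $X(s-1)$ and at the proposal of $i$. The verdict is therefore $A_{i,s}(S)$. By Lemma 1, it stays correct once it is correct. ∎

Let $F(u)$ be the frame in which the final version of $u$ is born. For operations or links, let $\nu(t)$ denote the first frame at or after $t$ in which the relevant exchange works. Within one link, $\nu(t)=t$.

Let $c$ be a closing of link $i$, and $o$ its opening. Let $\psi(c)$ be the least $k\ge0$ such that the tables obtained in frames $F(o)+1,\dots,F(o)+H+k$ give the correct verdict. Put
$$W(c)=F(o)+H+\psi(c).$$
The waiting times along link $i$ ensure that a sound execution of $c$ starts in a frame $T\ge F(o)+H$. By Lemma 2,
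$$F(c)=\max\{T,W(c)\}.\tag{4}$$

A *path to $u$* is a sequence $\gamma=(u_0,\dots,u_m=u)$, with $m\ge1$, in which $u_0$ is a closing and each $u_l$ is a child of $u_{l-1}$, with gap $g_l$. Using the exchange from the link of $u_{l-1}$ to that of $u_l$, define
$$W_0=W(u_0),\qquad W_l=\nu(W_{l-1}+1)=W_{l-1}+1+\xi_l,\qquad Z=\psi(u_0)+\sum_{l=1}^m\xi_l .$$
Let $\zeta$ be the maximum of $\nu(W_m+1)-(W_m+1)$ over the exchanges from $u$ to its children with gap at most $Z$. Set $\zeta=0$ if there are no such children.

**Lemma 3.** *Suppose $F$ is finite for all operations of earlier rounds. Then $F(u)$ is at most the largest of the following:*

*(i) $2\tau(u)$;*

*(ii) $\nu(F(u')+g)$, over the parents $u'$ of $u$, where $g$ is the gap;*

*(iii) $W(u)$, if $u$ is a closing;*

*(iv) $W_m+1+\zeta$, over the paths to $u$.*

*Proof.* Let $t^*$ be the largest of (i), (ii) and (iv). By (4), it suffices to show that $u$ is soundly executed by frame $t^*$. Suppose this has not happened before $t^*$, and let $v$ be any version of $u$ born before $t^*$.

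The execution containing $v$ used a permit from a non-final version of a parent. If that version also belongs to an unsound execution, go back again. Rounds decrease, so we obtain a path $(u_0,\dots,u_m)$ and versions $v_0,\dots,v_m=v$, where $v_0$ is a wrong verdict in a sound execution of the closing $u_0$.

Let $o_0$ be the opening of $u_0$. The version $v_0$ is born no earlier than $F(o_0)+H$ and dies in frame $W_0$. Each $v_l$ is born at least one frame after $v_{l-1}$. If $v_{l-1}$ is dead by frame $W_{l-1}$, its revocation arrives by frame $W_l$, so $v_l$ is dead by then. The death and birth frames of $v$ therefore differ by at most
$$W_m-\big(F(o_0)+H+m\big)=Z .$$

By line 2, $v$ has sent permits only to children with gap at most $Z$. All their revocations are acknowledged by frame $W_m+1+\zeta\le t^*$.

After the messaging phase of frame $t^*$, then, all old versions of $u$ are dead and their revocations are acknowledged. By (ii), $u$ holds final permits from all its parents, and all earlier operations of its link are executed. By (i), line 6 executes $u$ soundly. ∎

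**Lemma 4.** *With $\theta=20\chi$, every operation satisfies $\mathbb E\,\theta^{F(u)-2\tau(u)}\le2$.*

*Proof.* Let $\mathcal F_t$ be generated by all draws and by the history through frame $t$. Finality is determined by this information, so $F(u)$, $W(c)$ and $W_l$ are stopping times. The choice (3) gives
$$\epsilon\le(8\theta)^{-4}R^{-2/h}.$$

We need three estimates. First, for any finite stopping time $t$, the delay $\xi=\nu(t+1)-(t+1)$ satisfies $\mathbb P(\xi\ge k\mid\mathcal F_t)\le\epsilon^k$. Hence
$$\mathbb E[(2\theta)^{\xi}\mid\mathcal F_t]\le2.\tag{5}$$
Second, $\zeta$ is a maximum of at most $\chi Z$ such delays, so
$$\mathbb E[\theta^\zeta\mid\mathcal F_{W_m}]\le1+\chi Z\sum_{k\ge1}(\theta\epsilon)^k\le1+Z\le2^Z.\tag{6}$$
Third, let $c$ be a closing with opening $o$, and let $\kappa$ be its variable from Lemma 1. For $k\ge1$ we have $H+k-1\ge(h+k)/2$, so
$$\mathbb P(\psi(c)\ge k\mid\mathcal F_{F(o)})\le\min\{1,\kappa\epsilon^{H+k-1}\}\le\sqrt\kappa\,\epsilon^{(h+k)/4}\le\sqrt{\kappa/R}\,(8\theta)^{-k}.$$
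Consequently,
$$\mathbb E[(2\theta)^{\psi(c)}\mid\mathcal F_{F(o)}]\le\eta(c):=1+\tfrac13\sqrt{\kappa/R}.\tag{7}$$

Write $\lambda(u)=F(u)-2\tau(u)$, and subtract $2\tau(u)$ from the four quantities in Lemma 3. The first becomes $0$. The second becomes $\lambda(u')+\xi-g$. The third becomes $\lambda(o)+\psi(u)-H$. Since $H\ge1$ and $m\le\sum_lg_l$, the fourth becomes
$$\lambda(o_0)+Z+\zeta+(1-H)+m-2\sum_lg_l\ \le\ \lambda(o_0)+Z+\zeta-\sum_lg_l .$$

Bound the maximum of the exponentials by their sum. For a path, apply (6), then (5) from $l=m$ down to $l=1$, and then (7). By induction on the round, $F(u)$ is almost surely finite and $\mathbb E[\theta^{\lambda(u)}\mid\mathcal F_0]\le y(u)$, where
$$y(u)=1+\sum_{u'}2\theta^{-g}y(u')+\theta^{-1}\eta(u)y(o)+\sum_\gamma\eta(u_0)y(o_0)\prod_{l=1}^m2\theta^{-g_l}.$$
The third term is present only when $u$ is a closing.

If $o$ is an opening at step $s$, then $y(o)$ involves only closings of earlier rounds, and these belong to steps before $s$. For the closing $c$ of $o$, Lemma 1(b) therefore gives $\mathbb E[\eta(c)y(o)]\le2\,\mathbb E\,y(o)$.

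The weights $2\theta^{-g}$ of the parents of any operation sum to at most $2\chi/(\theta-1)\le2/19$. The products of weights over all paths to $u$ thus sum to at most $2/17$. If $\mathbb E\,y\le2$ in all earlier rounds, then
$$\mathbb E\,y(u)\le1+2\Big(\frac2{19}+\frac1{10}+\frac4{17}\Big)<2 .$$
This completes the induction. ∎

A closing at step $s'\le s$ has $2\tau=4(s'+h-1)$. By Lemma 4, it lacks a final version at the end of frame $4(s+h+\ell)$ with probability at most $2\theta^{-4(s-s'+\ell+1)}$. The links of $C_i$ have at most $\chi$ closings per step, and the sum of these probabilities over $s'\le s$ is less than $20^{-\ell}$. Final versions never die, which proves the first claim of the theorem. The bound on $\Lambda$ follows from (3) and $2^h\le2\sqrt{2+L}$. ∎

### Proof of Proposition 2

Requests to a given neighbor for an opening $o$ occur only between frames $t_0=2\tau(o)+1$ and $t_1=\nu(F(o)+1)$. Permits and revocations from $u'$ to a child $u$ with gap $g$ occur only between $t_0=2\tau(u')+g$ and $t_1=\nu(F(u')+g)$.

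In both cases, Lemma 4 and (5) give $\mathbb E\,\theta^{t_1-t_0}\le4$. The item is therefore present in a frame $t\ge t_0$ with probability at most $4\theta^{-(t-t_0)}$.

The openings of one link have distinct values of $t_0$. For pairs whose child belongs to a fixed link, $t_0=\tau(u')+\tau(u)$ is strictly increasing in $\tau(u')$, so at most $\chi$ pairs share a value. Sum over $t_0\le t$ and use $4/(1-\theta^{-1})<5$. ∎

### Proof of Corollary 1

By Theorem 1, $\mathbb P(Y(m)\ne X(s_m))\le nm^{-4}$. The first claim follows from the Borel–Cantelli lemma.

The square roots of these probabilities are also summable. Moreover, $s_1,\dots,s_t$ differs from $1,\dots,t$ by $O(\log t)$ repetitions and omissions. Hence, for every $\varphi$,
$$\Big\|\sum_{m\le t}\varphi(Y(m))-\sum_{s\le t}\varphi(X(s))\Big\|_{L^2}=O(\log t).$$
Dividing by $t$, with $\varphi$ the indicator of the maximizers, gives the second claim. Dividing by $\sqrt t$ gives the third. ∎

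### Proof of Theorem 2

**The instance.** Put
$$B=\lfloor\tfrac12\log_{1/p}m\rfloor,\qquad K=8\lceil\log_2B\rceil,\qquad T=\lceil m^{1/10}\rceil,\qquad s^*=240(K+1)T.$$
There are $2Km$ *drivers*, divided into $K$ counter groups of size $m$ and one clock group of size $Km$. There are also $m+1$ *listeners*, numbered $0,\dots,m$, whose powers affect nothing. Each driver has all listeners as its neighbor set, and listeners have empty neighbor sets. Note that $n\le3Km$.

For a configuration $x$ of the drivers, let $a(x)\in\mathbb Z^K$ count the active links in each counter group. Let the *level* $t(x)$ count the active clock links. Draw a hidden walk $z_0=0,z_1,\dots,z_T$ with independent increments uniform on $\{0,1\}^K$.

Call $x$ *valid* if its level $t$ is at most $T$ and $|a_l(x)-z_{t,l}|\le1$ for at least $K/2$ indices $l$. Define
$$\Phi(x)=\begin{cases}\max\{0,\ 1+(K+1)t-\|a(x)-z_t\|_1\}&x\text{ valid},\ t<T,\\ \Phi_{\max}:=1+(K+1)T&x\text{ valid},\ t=T,\\ 0&\text{otherwise.}\end{cases}$$

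Draw independent fair bits $\mu_j(x)$ for all $x$ and $1\le j\le m$. Let $\bar x$ be the number of inactive drivers. The objectives of a driver $v$, a listener $j\ge1$, and listener $0$ are
$$f_v=3m\,x_v,\qquad f_j=\bar x+\mu_j(x),\qquad f_0=2m\bar x+m+\Phi(x)-\sum_{j=1}^m\mu_j(x).$$
Their sum is $\Phi$ plus a constant, so the maximizers are the valid configurations of level $T$. For large $m$ we have $\Phi_{\max}\le m$, and Assumption 1 holds with $G=3m$.

**Part (a).** A decreasing move is accepted with probability at most $e^{-\beta_s}\le1/m$. Since $s^*/m\to0$, it suffices to analyze the chain that rejects all decreasing moves.

This chain starts with $\Phi=1$, so it stays valid. While $t<T$, it also keeps $a\le z_t$ coordinatewise. Indeed, switching a driver off decreases $\Phi$, and so does raising a counter above its target.

If at least $K/2$ counters are below target, activating a link in one of their groups increases $\Phi$. Such a link is picked with probability at least $(K/2)(m/2)/n\ge1/12$. Otherwise, more than half of the counters are on target. Activating a clock link then preserves validity and increases $\Phi$, and such a link is picked with probability at least $1/6$.

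The expected time to reach $\Phi_{\max}$ is thus at most $12(K+1)T=s^*/20$. Markov's inequality proves (a) for large $m$.

**Part (b): reduction to batches.** We give the algorithm more power. A single controller sets all powers and knows all random seeds. Time is divided into $N=\lfloor T/600\rfloor$ batches of $B$ slots, and the output is counted as a trial in the last batch.

At the start of a batch, the controller is told the set $Q\subseteq\{1,\dots,m\}$ of listeners whose packets are dropped throughout that batch. It sees the measurements of all other links immediately, and those of $Q$ at the end of the batch. Such a controller can simulate the drivers of any distributed algorithm that uses at most $(N-1)B$ slots.

Since $p^B\ge m^{-1/2}$, a Chernoff bound gives $|Q|\ge\sqrt m/2$ in all batches with probability $1-o(1)$. When a new configuration $x$ is tried, the controller immediately learns only the bits $\mu_j(x)$ for $j\notin Q$ and the number
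$$\Phi(x)-\sum_{j\in Q}\mu_j(x).$$
Shifting a $\mathrm{Bin}(|Q|,\tfrac12)$ variable by one changes its law in total variation by its largest point mass, which is at most $|Q|^{-1/2}$. Replacing $\Phi(x)$ by $0$ in the displayed number therefore changes its law by at most $\Phi_{\max}|Q|^{-1/2}$.

Make this replacement at every new trial. At the end of the batch, reveal the true $\Phi(x)$, and draw the bits in $Q$ from their conditional law given $\Phi(x)$ and the number shown. If these values are incompatible, choose the bits arbitrarily. Coupling trial by trial, the modified experiment differs from the real one with probability at most
$$o(1)+O(NB\,\Phi_{\max}\,m^{-1/4})=o(1).$$
In the modified experiment, the controller is a randomized algorithm that queries $\Phi$ in $N$ batches of $B$ queries and receives answers only at the end of each batch. Fix its randomness.

**Part (b): progress along the walk.** Given $z_0,\dots,z_{t-g}$, the coordinates of $z_t-z_{t-g}$ are independent $\mathrm{Bin}(g,\frac12)$ variables. For $g>288$, a fixed configuration of level $t$ is therefore valid with conditional probability at most
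$$2^K(3/\sqrt g)^{K/2}=(144/g)^{K/4}\le B^{-2}(288/g)^4,\tag{8}$$
where we used $K\ge16$ and $2^{K/4}\ge B^2$.

After each batch, record the highest level at which a valid configuration has been queried, starting from $0$. Success requires this record to reach $T$. Classify a jump of the record from $t-g$ to $t$ as follows.

- It is *short* if $g\le288$. Short jumps have total length at most $288N$.
- It is *expensive* if it is not short and more than $gB$ queries of the whole run have level $t$. Different jumps end at different levels, so expensive jumps have total length at most $N$.
- Otherwise it is *lucky*.

Consider a lucky jump from $t-g$ to $t$. Up to and including its batch, the queries coincide with those of the run in which all queries above level $t-g$ are answered by $0$. The queries of that run depend only on $z_0,\dots,z_{t-g}$, and one of its first $gB$ queries of level $t$ must be valid.

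By (8), this has probability at most $gB^{-1}(288/g)^4$. The expected total length of lucky jumps is hence at most
$$T\sum_{g>288}g^2B^{-1}(288/g)^4\le288^3\,T/B .$$
Since $289N<T/2$, success requires lucky jumps of total length at least $T/2$. By Markov's inequality, this has probability $O(1/B)=o(1)$.

Finally,
$$\frac{(N-1)B}{s^*}=\Omega\Big(\frac BK\Big)=\Omega\Big(\frac{\log m}{\log\log m}\Big),$$
which proves (b).

For the remark after the theorem, delete the terms $3mx_v$, $\bar x$ and $2m\bar x$ from the objectives. Then $G=0$, the sum is still $\Phi$ plus a constant, and the proofs of (a) and (b) are unchanged. ∎
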